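# The number of uncontrolled runs needed to guarantee interval probabilistic reliability bounds for analytic models

Claude

*Autonomous unpublished manuscript*

We want guaranteed bounds on the reliability of a system whose $n$ inputs are described by weighted intervals, using only black box runs at inputs that we did not choose. We assume that the model is bounded and analytic wherever all inputs have positive real part, that all inputs have the same description, and that the runs are independent and uniform within randomly drawn intervals. For a fixed, sufficiently small output tolerance $\alpha$ and $n\to\infty$, we prove that $n^{\Theta(\ln n)}$ runs are necessary and sufficient. This remains true if the model is known to be a linear elastic structure. When the intervals have equal relative widths and $2\delta^{d+1}<\alpha<\delta^d$ for an integer $d\ge1$, the threshold for the analytic class is sharp: $\exp\{(d/(2\ln(1/r))+o(1))(\ln n)^2\}$ runs. Here $\delta$ measures the width of one interval and $r$ the spread of all of them. Polynomially many runs suffice if we may choose the inputs, or if statistical confidence may replace the guarantee.

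*Keywords:* Interval probability; Reliability analysis; Dempster–Shafer theory; Guaranteed bounds; Random information; Analytic functions

## 1. Introduction

Consider a structure assembled from $n$ components. Each component comes from one of several suppliers. We know how often each supplier is used, and each supplier promises an interval for the component's stiffness. A simulation code $y=f(x)$ turns the stiffnesses $x=\langle x^{(1)},\ldots,x^{(n)}\rangle$ into displacements, and the structure is acceptable when $y$ lies in a box $B_0$. Since the distributions inside the intervals are unknown, the probability of acceptance is known only to lie in an interval $[\underline P,\overline P]$.

Joslyn and Kreinovich [10] studied this problem for codes so expensive that the analyst must work with whatever runs $\langle x_k,f(x_k)\rangle$ are available. They had about a hundred inputs in mind. For continuous $f$ and dense samples, they proved that the estimates proposed in [9] eventually become correct, provided that, for $\overline P$, the box $B_0$ is enlarged by a tolerance $\alpha$.

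These estimates approach the interval from the inside, so at a finite stage they may overstate the reliability. Also, the result does not say how many runs are needed. What the analyst wants to know is when the available runs *prove* that the system is reliable.

Continuity alone never allows such a proof. In this paper, we answer the question for bounded analytic models, without assuming that they are monotone, nearly linear, or dominated by a few inputs. We give all inputs the same description and treat uncontrolled runs as independent random points. For a small fixed $\alpha$ and large $n$, the logarithm of the required number of runs has the following order:

| | With statistical confidence | With a guarantee |
|---|---|---|
| Chosen inputs | $\ln(1/\alpha)\,\ln n$ | $\ln(1/\alpha)\,\ln n$ |
| Uncontrolled inputs | $\ln(1/\alpha)\,\ln n$ | $\ln(1/\alpha)\,(\ln n)^2$ |

The last entry is our main result. A guarantee from uncontrolled runs costs far less than exponentially many runs, but more than any polynomial number. For intervals of equal relative width and explicit ranges of $\alpha$, we also find the exact constant.

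Sampling combined with fitted surrogates is an established way of propagating interval evidence [8], and analyticity is a standard assumption for parametric physical models [5]. For worst-case recovery in the mean square, random points are often almost as good as optimal ones [16]. In particular, this holds for analytic models whose inputs have decaying importance [1]. Reliability bounds depend on the extreme values of $f$ over whole boxes, and our results show that random points can then be worse by more than any polynomial.

## 2. Probability intervals and guarantees

### 2.1 Input information

Every input is described by the same finite list of intervals $[a_s,b_s]$, $0<a_s<b_s$, with positive weights $q_s$ that add up to 1. Choosing one interval for each input gives a box $A_j$, whose mass $p_j$ is the product of the chosen weights. By [10, Theorem 1], the lower and upper probabilities of an output box $B$ are

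$$\underline P(f,B)=\sum_{j:\,f(A_j)\subseteq B}p_j,\qquad \overline P(f,B)=\sum_{j:\,f(A_j)\cap B\ne\emptyset}p_j .$$

We write $B_\alpha$ for the box $B_0$ with every face moved outward by $\alpha$.

Let $a=\min a_s$, $b=\max b_s$, $\bar a=\sum q_sa_s$ and $\bar b=\sum q_sb_s$. Our results involve three numbers in $(0,1)$:

$$r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \delta_-=\frac{\bar b-\bar a}{\bar b+3\bar a},\qquad \delta_+=\max_s\frac{b_s-a_s}{b_s+3a_s}.$$

Always $\delta_-\le\delta_+$. We say that the intervals have *equal relative widths* if $b_s/a_s$ does not depend on $s$, as when all suppliers promise the same percentage tolerance. In this case $\delta_-=\delta_+=:\delta$.

### 2.2 Admissible models

Let $\mathbb H$ be the open right half-plane. Let $\mathcal F$ be the set of analytic functions on $\mathbb H^n$ that are bounded by 1 in absolute value and are real at real points. A model with $m$ outputs is *admissible* if each output belongs to $\mathcal F$.

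The basic example is a *linear structure*,

$$f(x)=u^T\Big(K_0+\sum_i x^{(i)}K_i\Big)^{-1}v,\qquad K_0\succeq I,\quad K_i\succeq0,\quad |u|,|v|\le1,$$

with real vectors and real symmetric matrices of any size. Here $K_0$ is a baseline stiffness, $v$ is a load and $u$ selects a displacement. Denote this class by $\mathcal L$. On $\mathbb H^n$, the Hermitian part of the matrix in parentheses is at least $I$, so its inverse has norm at most 1. Hence $\mathcal L\subseteq\mathcal F$. Direct sums show that $\mathcal L$ is convex, and it is symmetric about 0.

### 2.3 Runs and what they prove

A *design* is a list of input points $x_1,\ldots,x_M$, at which the outputs are observed exactly. The runs are *uncontrolled* if the points are independent, each obtained by drawing a box $A_j$ with probability $p_j$ and then a uniform point in it. Let $\mu_j$ be the uniform distribution on $A_j$. One run then has distribution $\sum_jp_j\mu_j=\mu^n$, where $\mu$ is the weighted mixture of the uniform distributions on the intervals.

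We say that a design *resolves* $\langle\alpha,\varepsilon\rangle$ if, for any two admissible models $f,\tilde f$ that agree on it and for every box $B_0$,

$$\underline P(f,B_0)\le\underline P(\tilde f,B_\alpha)+\varepsilon,\qquad \overline P(f,B_0)\le\overline P(\tilde f,B_\alpha)+\varepsilon. \tag{1}$$

This is exactly what a guarantee requires. If $f$ is the true model, the first inequality says that every admissible explanation of the data puts the system in $B_\alpha$ with probability at least $\underline P(f,B_0)-\varepsilon$. If $\tilde f$ is the true model, the second gives the corresponding upper bound.

### 2.4 Comments

- All proofs are in the Appendix. Limits are taken as $n\to\infty$, with the intervals, the weights, $m$, $d$, $\alpha>0$ and $\varepsilon\in(0,1)$ fixed.
- The estimate of $\underline P$ in [9,10] counts every box in which no failure has been observed. It can need exponentially many runs even for a single spring. Let $\mathrm{av}(x)=n^{-1}\sum_ix^{(i)}$ and $f=1/(1+\mathrm{av})$. Let $x_*=(\bar a+\bar b)/2$, choose $\bar a<x'<x_*$, and take $B_0=[0,1/(1+x')]$. By Hoeffding's inequality, with high probability none of $e^{cn}$ runs fails, for some $c>0$. The estimate is then 1. But $\mathrm{av}$ is close to $\bar a$ at the lowest corner of most boxes, so $\underline P\to0$.

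## 3. Basic results on uncontrolled runs

### 3.1 From averages to single points

Random runs stay far from the corners of the boxes. Our first result shows how well averages over a box determine the values at all of its points.

**THEOREM 1.** *Fix finitely many probability densities, each concentrated on its own interval $[a',b']\subset(0,\infty)$. Let $R>1$ be such that each of them satisfies $EX\le Ra'$ and $E(1/X)\le R/b'$. Let $(R-1)/(R+1)<t<1$, and let $d\ge0$ be an integer.*

*There is a constant $C$, independent of $n$, with the following property. If $\nu$ is a product of $n$ of these densities and $x$ lies in the product of their intervals, then there is a real polynomial $L_x$ such that*

$$\|L_x\|_{L^2(\nu)}\le Cn^{d/2},\qquad \Big|f(x)-\int fL_x\,d\nu\Big|\le t^{d+1}\quad\text{for all }f\in\mathcal F. \tag{2}$$

*Every monomial of $L_x$ involves at most $d$ variables and has degree at most $C$. As $x$ varies, only finitely many polynomials $L_x$ occur.*

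For the uniform density on $[a_s,b_s]$, convexity gives $E(1/X)\le(1/a_s+1/b_s)/2$. So $R=(a_s+b_s)/(2a_s)$ satisfies both conditions, and Theorem 1 applies to every $\mu_j$ with any $t\in(\delta_+,1)$.

### 3.2 How many runs are sufficient

**THEOREM 2.** *Let $d\ge0$ be an integer, let $\alpha>2\delta_+^{d+1}$, and suppose that*

$$\liminf\frac{\ln M}{(\ln n)^2}>\frac{d}{2\ln(1/r)}.$$

*Then, with probability tending to 1, a design of $M$ uncontrolled runs resolves $\langle\alpha,\varepsilon\rangle$.*

The favorable event can be checked from the inputs alone (Section 5). Once it is checked, the bounds hold for every admissible model, with no remaining probability of error.

### 3.3 How many runs are necessary

**THEOREM 3.** *Let $d\ge1$ be an integer, let $\alpha<\alpha'<\delta_-^{d}$, and suppose that*

$$\limsup\frac{\ln M}{(\ln n)^2}<\frac{d}{2\ln(1/r)}.$$

*Then, with probability tending to 1, some $h\in\mathcal F$ vanishes at all $M$ uncontrolled runs and is at least $\alpha'$ at the lowest corner of boxes of total mass $1-o(1)$. Consequently, each inequality in (1) fails for some $B_0$ and some pair of admissible models that agree on the design.*

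**COROLLARY 4.** *Suppose that the intervals have equal relative widths and that $2\delta^{d+1}<\alpha<\delta^d$ for an integer $d\ge1$. Let $\ln M/(\ln n)^2\to c$. The probability that $M$ uncontrolled runs resolve $\langle\alpha,\varepsilon\rangle$ tends to 1 if $c>d/(2\ln(1/r))$, and to 0 if $c<d/(2\ln(1/r))$.*

### 3.4 Comments

- For equal relative widths, the guaranteed accuracy thus improves in steps. The overall spread $r$ determines where the steps occur. The width $\delta$ of a single interval determines their heights, within a factor of 2.
- As an example, take nominal values $0.9$, $1$ and $1.1$, each with a tolerance of $\pm5\%$. Then $\delta=1/39$ and $r\approx0.075$. For $0.0014\le\alpha\le0.025$, the critical value of $c$ is about $0.193$. This is an asymptotic statement, not a run count for a particular $n$.
- For other tolerances or unequal widths, we do not obtain the exact constant. As $\alpha\to0$, the two bounds on $c$ are asymptotic to $\ln(1/\alpha)/(2\ln(1/\delta_\pm)\ln(1/r))$.
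- Theorem 1 is an inequality of Remez type. For a single interval, it shows that $\|f\|_{L^2(\mu^n)}=o(n^{-d/2})$ forces $|f|\le\delta^{d+1}+o(1)$ on the whole box. The function $((x_*-\mathrm{av})/(x_*+\mathrm{av}))^{d+1}$ attains this bound. Earlier inequalities of this type for analytic functions are in [3,13]. Probabilistic interpolation formulas for polynomials in many variables are in [2]. Random interpolation in a polydisc of fixed dimension is studied in [6].
- Several ingredients of the proofs are borrowed. Step 1 for Theorem 1 is a form of the Bergman–Milton bounds for composites [12], and the weights in Step 5 go back to Babenko (see [15]). The least squares argument for Theorem 2 follows [4]. The net argument for Theorem 3 is of Kahane–Salem–Zygmund type [11].

## 4. Further results

### 4.1 Linear structures

One might suspect that the hidden failures in Theorem 3 require artificial analytic functions. They already occur for linear structures, because such structures can reproduce any sufficiently small data.

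**PROPOSITION 5.** *There is a constant $C_1$, depending only on the intervals and weights, with the following property. Fix $c\ge1$ and let $\ln M\le c(\ln n)^2$. With probability tending to 1, for all real $y_1,\ldots,y_M$ with $|y_k|\le n^{-C_1c}$, some $f\in\mathcal L$ takes these values at the $M$ uncontrolled runs.*

**THEOREM 6.** *There is a constant $C_2$, depending only on the intervals and weights, such that for every fixed $c\ge1$ and $\ln M\le c(\ln n)^2$, the conclusions of Theorem 3 hold with $h\in\mathcal L$ and $\alpha<\alpha'=e^{-C_2c}$.*

Together with Theorem 2, this shows that for small $\alpha$, the required $\ln M$ has order $\ln(1/\alpha)(\ln n)^2$ for linear structures too. We do not determine the exact constant for this class.

### 4.2 Chosen inputs, or confidence instead of a guarantee

The extra factor $\ln n$ disappears if either requirement is relaxed.

**THEOREM 7.** *Let $d\ge0$ be an integer with $2\big(\frac{b-a}{b+a}\big)^{d+1}<\alpha$.*

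*(a) Some design of $\binom{n+d}{d}$ points in $[a,b]^n$ resolves $\langle\alpha,0\rangle$.*

*(b) If $M/n^{2d}\to\infty$, then $M$ uncontrolled runs determine a function $g$ with the following property. For each admissible $f$ fixed before the runs are drawn, with probability tending to 1 uniformly in $f$,*

$$\underline P(f,B_0)\le\underline P(g,B_{\alpha/2})\le\underline P(f,B_\alpha)\quad\text{for all }B_0,$$

*and likewise for $\overline P$.*

Part (a) is the usual Taylor argument (compare [18]), included for comparison. For uniform estimation of low-degree Boolean polynomials from noisy values, see [7]. The exponents in Theorem 7 are of order $\ln(1/\alpha)$, and a standard Gaussian testing argument shows that this order cannot be reduced.

**THEOREM 8.** *There is $\beta\in(0,1)$, depending only on the intervals, with the following property. Fix an integer $D\ge2$ and $\alpha<\beta^D/4$. Suppose that a method, possibly adaptive and randomized, returns a number in*

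$$[\underline P(f,B_0)-1/3,\ \underline P(f,B_\alpha)+1/3]$$

*with probability at least $2/3$, for every $f\in\mathcal F$ and every interval $B_0$. Then it needs $\Omega(n^{D-1})$ runs in the worst case.*

## 5. Calculating the guaranteed bounds

The change of variable

$$z^{(i)}=\frac{x^{(i)}-\sqrt{ab}}{x^{(i)}+\sqrt{ab}} \tag{3}$$

maps $\mathbb H$ onto the unit disc and $[a,b]$ onto $[-r,r]$. Choose integers $d,D$ and a number $t\in(\delta_+,1)$. Let the vector $\Phi(x)$ list an $L^2(\mu^n)$-orthonormal basis of the polynomials in $z$ of total degree at most $D$. We then do the following:

- Check that $M^{-1}\sum_k\Phi(x_k)\Phi(x_k)^T\succeq I/2$. If not, report that the design is insufficient.
- Fit a polynomial $\hat f$ of degree at most $D$ in $z$ to each output by least squares.
- On the box $A_j$, use the surrogate $g_j(x)=\int\hat fL_x\,d\mu_j$, with $L_x$ from Theorem 1 for $\nu=\mu_j$.

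The proof of Theorem 2 shows that every output of $g_j$ is within $\alpha/2$ of the true output throughout $A_j$, except on boxes of total mass at most $\varepsilon/2$, provided that

$$t^{d+1}+Cn^{d/2}\,\frac{3r^{D+1}}{1-r}\sqrt{\frac{2m}{\varepsilon}}\le\frac\alpha2. \tag{4}$$

We can then report

$$\underline P(f,B_\alpha)\ge\sum_{j:\,g_j(A_j)\subseteq B_{\alpha/2}}p_j-\frac\varepsilon2,\qquad \overline P(f,B_0)\le\sum_{j:\,g_j(A_j)\cap B_{\alpha/2}\ne\emptyset}p_j+\frac\varepsilon2 .$$

Each $g_j$ takes finitely many values, so each condition is a finite check. If a sampling error in the two sums is acceptable, they can be estimated by drawing boxes as in [10, Section 5], with no further runs of the code. Our theorems count runs only, and we make no claim about the time needed for these checks.

## Appendix: Proofs

Below, $C$ denotes constants independent of $n$, and "w.h.p." means with probability tending to 1.

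### THEOREM 1

Put $\delta_0=(R-1)/(R+1)$. In Steps 1–3 we consider one input, with density $\nu$, random value $X$, and a point $x\in[a',b']$. Let $\zeta(\xi)=(\xi-x)/(\xi+x)$. For a polynomial $g$, define

$$\hat g(w)=\int\frac{g(\xi)\,d\nu(\xi)}{1-w\zeta(\xi)}.$$

This function is analytic near the closed unit disc. On that disc $\operatorname{Re}\hat1>1/2$, and $\hat1(0)=1$. So the equation $\hat1(w)=1/(1-wS(w))$ defines a function $S$ that is also analytic near the closed disc.

*Step 1: $|S|\le\delta_0$ on the closed disc.* It is enough to consider $0<|w|<1$. Put $\omega=x(1+w)/(1-w)\in\mathbb H$, and define $\sigma$ by $1/(\sigma+\omega)=E[1/(X+\omega)]$. The identity

$$\frac1{1-w\zeta(\xi)}=\frac1{1-w}\Big(1+\frac{x-\omega}{\xi+\omega}\Big)$$

gives $S(w)=\zeta(\sigma)$.

Let $T\succeq a'I$ be the compression of multiplication by $X$ to the mean-zero functions in $L^2(\nu)$, and let $X_0=X-EX$. The Schur complement formula and the spectral theorem give

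$$\sigma=EX-\langle(T+\omega)^{-1}X_0,X_0\rangle=EX-\int\frac{y}{y+\omega}\,d\rho(y),$$

where $\rho$ is a positive measure on $[a',b']$ that does not depend on $\omega$. Setting $\omega=0$ shows that its total mass is $EX-1/E(1/X)$.

Each number $y/(y+\omega)$ lies in the disc with diameter $[0,1]$. Hence $\sigma$ lies in the disc with diameter $[1/E(1/X),EX]$. By the choice of $R$, this diameter is contained in $[x/R,xR]$. The disc with diameter $[x/R,xR]$ is exactly $\{|\zeta|\le\delta_0\}$, which proves the claim.

*Step 2: joining the average to the point.* Define

$$\tau(\lambda)=\frac{t-\lambda}{t(1-t\lambda)},\qquad \Psi(\lambda,w)=\frac1{1-w\tau(\lambda)S(w)}=\sum_{l\ge0}\lambda^l\Psi_l(w).$$

For $|\lambda|,|w|\le1$ we have $|w\tau S|\le\delta_0/t<1$. So $\Psi$ is analytic near the closed bidisc, and on that bidisc

$$\operatorname{Re}\Psi\ge\frac1{1+\delta_0/t}>\frac12.$$

Moreover, $\Psi_0=\hat1$, $\Psi(t,w)=1$ and $\Psi(\lambda,0)=1$.

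*Step 3: making the first $d$ coefficients averages.* The functions $\hat g$, with $g$ a complex polynomial, are dense in the disc algebra. Indeed, suppose that a measure $\chi$ on the unit circle annihilates all of them. Then the analytic function $\zeta\mapsto\int d\chi(w)/(1-w\zeta)$ vanishes at $\zeta(X)$ almost surely, and hence vanishes identically. So $\chi$ annihilates every $w^l$, $l\ge0$, and the Hahn–Banach theorem gives density.

For $l\ge1$, the function $\Psi_l$ has real Taylor coefficients and vanishes at 0. We may therefore replace an approximating polynomial by its real part, and then subtract its mean $\hat g(0)$, which is small. Thus, for any $\eta>0$, there are real polynomials $g_1,\ldots,g_d$ of mean zero with $|\hat g_l-\Psi_l|<\eta$ on the closed disc. Put $g_0=1$ and

$$\tilde\Psi(\lambda,w)=\Psi(\lambda,w)+\sum_{l=1}^d\big(\lambda^l-t^{\,l-d-1}\lambda^{d+1}\big)\big(\hat g_l(w)-\Psi_l(w)\big).$$

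If $\eta$ is small enough in terms of $\delta_0,t,d$, then $\operatorname{Re}\tilde\Psi>1/2$ on the closed bidisc. We still have $\tilde\Psi(t,w)=\tilde\Psi(\lambda,0)=1$. For $l\le d$, the coefficient of $\lambda^l$ in $\tilde\Psi$ is now $\hat g_l$.

For fixed polynomials, the functions $\hat g_l$ and $\Psi_l$ depend continuously on $x$ in the uniform norm. So polynomials that work at $x$ also work near $x$. By compactness, finitely many tuples $\langle g_1,\ldots,g_d\rangle$ serve all points and all the given densities.

Write $\tilde\Psi(\lambda,w)=\sum_{\kappa\ge0}c_\kappa(\lambda)w^\kappa$. These coefficients decay geometrically, uniformly for $|\lambda|\le1$. The function $2\operatorname{Re}\tilde\Psi(\lambda,e^{-i\theta})-1$ is a probability density with respect to $d\theta/2\pi$, and under this density $e^{i\kappa\theta}$ has mean $c_\kappa(\lambda)$.

*Step 4: all inputs together.* Carry out this construction for each input $x^{(i)}$. Expand $f=\sum_\kappa f_\kappa\zeta^\kappa$ in the corresponding variables, where $\kappa$ is now a multi-index and $|f_\kappa|\le1$. The series

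$$F(\lambda)=\sum_\kappa f_\kappa\prod_i c^{(i)}_{\kappa_i}(\lambda)$$

converges absolutely and uniformly for $|\lambda|\le1$. It is the limit, as $\varrho\uparrow1$, of the mean of $f(\varrho\zeta)$ under a product probability measure on the torus. Hence $|F|\le1$. Since $\tilde\Psi(t,\cdot)=1$, we have $F(t)=f(x)$.

For $l\le d$, the $l$th Taylor coefficient of $F$ is

$$F_l=\int fG_l\,d\nu,\qquad G_l(\xi)=\sum_{l_1+\cdots+l_n=l}\ \prod_i g^{(i)}_{l_i}(\xi^{(i)}).$$

Group the terms of $G_l$ by the set $\{i:l_i>0\}$. There are at most $(n+1)^l$ such sets, and the sum for each set is bounded by a constant. Sums for different sets are orthogonal, because $g_1,\ldots,g_d$ have mean zero. Thus $\|G_l\|_{L^2(\nu)}\le Cn^{l/2}$.

*Step 5: truncation.* Put $L_x=\sum_{l\le d}t^l(1-t^{2(d+1-l)})G_l$. Then

$$f(x)-\int fL_x\,d\nu=t^{d+1}\sum_{l\ge0}t^{|l-d-1|}F_l .$$

The last sum is the Poisson integral of $e^{-i(d+1)\theta}F(e^{i\theta})$, evaluated at $t$. Its absolute value is at most 1, which proves (2).

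### THEOREM 2

Choose $t\in(\delta_+,1)$ with $2t^{d+1}<\alpha$. Choose $\gamma$ strictly between $d/(2\ln(1/r))$ and the given lower limit, and let $D=\lceil\gamma\ln n\rceil$. Then $n^{d/2}r^D\to0$, so (4) holds for large $n$.

*The design passes the check w.h.p.* The law of one variable $z^{(i)}$ has a density that is bounded below on some interval. Expanding in the Legendre polynomials of that interval shows that its orthonormal polynomial of degree $l$ is bounded by $C^l$ on $[-r,r]$. Products of these polynomials form a basis $\Phi$ of size $\Delta\le(n+1)^D$, and

$$|\Phi|^2\le K:=\Delta C^{2D}=\exp\{(\gamma+o(1))(\ln n)^2\}.$$

We use the matrix Chernoff inequality [17]: for $M$ independent copies of $\Phi\in\mathbb R^\Delta$ with $E\Phi\Phi^T=I$ and $|\Phi|^2\le K$, the average of $\Phi\Phi^T$ has an eigenvalue below $1/2$ with probability at most $\Delta e^{-M/(8K)}$. Here this bound tends to 0.

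*A design that passes gives the guarantee.* Let $f\in\mathcal F$. By Cauchy's estimate, the homogeneous part of degree $l$ of its Taylor series in $z$ is bounded by $r^l$ on $[-r,r]^n$. So its Taylor polynomial $f_D$ of degree $D$ has error at most $e_D=r^{D+1}/(1-r)$ there.

Least squares is an orthogonal projection for the empirical mean square norm. Hence the empirical norm of $\hat f-f_D$ is at most $e_D$. By the check, its $L^2(\mu^n)$ norm is at most $\sqrt2e_D$. Therefore

$$\sum_jp_j\|f-\hat f\|^2_{L^2(\mu_j)}=\|f-\hat f\|^2_{L^2(\mu^n)}\le9e_D^2.$$

By Markov's inequality, outside boxes of total mass at most $\varepsilon/2$, all $m$ outputs satisfy $\|f-\hat f\|_{L^2(\mu_j)}\le3e_D\sqrt{2m/\varepsilon}$. On each remaining box, (2), (4) and the Cauchy–Schwarz inequality give $|f-g_j|\le\alpha/2$ for every output.

Two models that agree on the design have the same surrogates. So, outside boxes of total mass at most $\varepsilon$, their outputs differ by at most $\alpha$ at every point of the box. This implies (1).

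### PROPOSITION 5

We prove this before Theorem 3, which uses it. Let $D=\lceil3c\ln n\rceil$ and $Q=\lfloor n/(2D)\rfloor$. Form $D$ disjoint groups of inputs, each consisting of $Q$ disjoint pairs. For a pair $e=\langle i,i'\rangle$, put $\Delta_e(x)=x^{(i)}-x^{(i')}$.

*A structure that distinguishes the runs.* Consider a rooted tree of depth $D$. Each node at depth $l-1$ has $Q$ children, and the edges to them are labeled by the pairs of group $l$. For vectors $w$ indexed by the nodes, define $K(x)$ by

$$w^TK(x)w=|w|^2+\sum_{\text{edges}}\Big[x^{(i)}\Big(\frac{w_{\rm parent}}{\sqrt Q}-w_{\rm child}\Big)^2+x^{(i')}\Big(\frac{w_{\rm parent}}{\sqrt Q}+w_{\rm child}\Big)^2\Big],$$

where $\langle i,i'\rangle$ is the label of the edge. This has the form required in Section 2.2. Let $v$ be the unit vector at the root and $U(x)=K(x)^{-1}v$, so that $|U|\le1$.

For $x\in[a,b]^n$, solve $KU=v$ by elimination from the leaves. All pivots lie in $[1,1+4b]$, because $K\succeq I$ and its diagonal entries are at most $1+4b$. The root entry of $U$ is the reciprocal of its pivot. Along an edge labeled $e$,

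$$U_{\rm child}=\frac{\Delta_e(x)}{\sqrt Q\cdot\text{pivot}}\,U_{\rm parent}.$$

Let $W_k$ be the unit vector, supported on the leaves, whose entry at a leaf is $Q^{-D/2}\prod_e\operatorname{sign}\Delta_e(x_k)$. The product is over the path to that leaf. Then

$$\langle W_k,U(x_k)\rangle\ge(1+4b)^{-D-1}\prod_{\text{groups }G}\frac1Q\sum_{e\in G}|\Delta_e(x_k)|.$$

By Hoeffding's inequality and a union bound, w.h.p. this is at least $\theta^D$ for all $k$, where $\theta\in(0,1)$ depends only on $\mu$.

The signs are independent and uniform, so $EW_kW_k^T$ is $Q^{-D}$ times the projection onto the leaves. Hence the sum

$$\sum_{k\ne k'}\big(\langle W_k,W_{k'}\rangle^2+\langle W_k,U(x_{k'})\rangle^2\big)$$

has mean at most $2M^2Q^{-D}\le\exp\{-(c-o(1))(\ln n)^2\}$. So w.h.p. it is at most $\theta^{2D}/4$. In that case the Gram matrix of the vectors $W_k$ has norm at most 2, and so does $\sum_kW_kW_k^T$.

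*Fitting the data.* Given numbers $|y_k|\le1$, put

$$J=\frac{\theta^{2D}}2\sum_k\frac{y_k\,W_kW_k^T}{\langle W_k,U(x_k)\rangle^2}.$$

Then $\|J\|\le1$, and $2\theta^{-2D}U(x_k)^TJU(x_k)$ is within $1/4$ of $y_k$. Let $\tau=\theta^{2D}/16$ and

$$\varphi(x)=\frac{2\theta^{-2D}}{\tau}\Big(v^T(K(x)-\tau J)^{-1}v-v^TK(x)^{-1}v\Big).$$

By the Neumann series, the expression in large parentheses is within $2\tau^2$ of $\tau U^TJU$. So $|\varphi(x_k)-y_k|\le1/2$. Since $I-\tau J\succeq I/2$, the same expression belongs to $3\mathcal L$. Thus $\varphi\in96\,\theta^{-4D}\mathcal L$.

Let $V\subseteq\mathbb R^M$ be the convex set of value vectors of functions in $96\,\theta^{-4D}\mathcal L$. Repeating the construction on the residuals shows that the closure of $2V$ contains $[-1,1]^M$. A convex set in $\mathbb R^M$ contains the interior of its closure, so $[-1,1]^M\subseteq3V$. Finally, $288\,\theta^{-4D}\le n^{C_1c}$ for a suitable $C_1$ and large $n$.

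### THEOREM 3

We first record a fact about nets. Suppose that $\varphi$ depends on at most $n$ complex variables, split into $D$ groups, and is linear in each group. Then

$$\max_{\text{closed unit polydisc}}|\varphi|\le2\max_{\mathcal N}|\varphi| \tag{5}$$

for a set $\mathcal N$ of at most $(5D)^{2n}$ points of the polydisc that does not depend on $\varphi$. To see this, take a $1/(2D)$-net of the disc in each variable. Rounding one group at a time changes $\varphi$, in total, by at most half of its maximum.

Adding runs only strengthens the claim. So we may assume that $M=\lfloor e^{c(\ln n)^2}\rfloor$, where $0<c<d/(2\ln(1/r))$. Choose $\gamma>c$ and $\rho\in(0,r)$ with $\gamma\ln(1/\rho)<d/2$.

*Step 1: a function that is small at the runs.* With $x_*=(\bar a+\bar b)/2$, put

$$h_0(x)=\Big(\frac{x_*-\mathrm{av}(x)}{x_*+\mathrm{av}(x)}\Big)^d\in\mathcal F.$$

By the law of large numbers, $h_0=\delta_-^d+o(1)$ at the lowest corner of boxes of total mass $1-o(1)$. By Hoeffding's inequality, w.h.p.

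$$|\mathrm{av}(x_k)-x_*|\le(\ln n)^2/\sqrt n\quad\text{for all }k. \tag{6}$$

So $|h_0(x_k)|\le n^{-d/2+o(1)}$. We will cancel these values by a correction that is $o(1)$ on all of $\mathbb H^n$.

*Step 2: the main correction.* Let $D=\lceil\gamma\ln n\rceil$. Again form $D$ disjoint groups of $Q=\lfloor n/(2D)\rfloor$ pairs. For a pair $e=\langle i,i'\rangle$, let $\zeta_e=(z^{(i)}-z^{(i')})/2$, with $z$ from (3). Then $|\zeta_e|<1$ on $\mathbb H^n$.

Both $r$ and $-r$ lie in the support of $z^{(i)}$, so $\pi_0=\Pr(|\zeta_e|>\rho)$ is positive. Let $N=\lfloor\pi_0Q/2\rfloor$. By Hoeffding's inequality, w.h.p. every run $k$ has at least $N$ pairs with $|\zeta_e(x_k)|>\rho$ in every group $G$. Let $I_{k,G}$ consist of the first $N$ of them.

Condition on the unordered values in every pair and on the unpaired inputs, assuming that this event and (6) hold. This fixes the sets $I_{k,G}$, the numbers $|\zeta_e(x_k)|$ and the values $h_0(x_k)$. The signs $\epsilon_{k,e}=\operatorname{sign}\zeta_e(x_k)$ remain independent and uniform. Define

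$$T_k=\prod_G\xi_{k,G},\qquad \xi_{k,G}=\frac1N\sum_{e\in I_{k,G}}\epsilon_{k,e}\zeta_e .$$

The number $T_k(x_k)\ge\rho^D$ is fixed by the conditioning, and so is $w_k=h_0(x_k)/T_k(x_k)$. By the choice of $\gamma$ and $\rho$, we have $|w_k|\le n^{-\eta}$ for some $\eta>0$ and all large $n$. Put $\varphi=\sum_kw_kT_k$. Note that

$$MN^{-D}=\exp\{-(\gamma-c-o(1))(\ln n)^2\}. \tag{7}$$

*Step 3: $\varphi$ is uniformly small.* Fix any complex values $|\zeta_e|\le1$. Hoeffding's inequality, applied to real and imaginary parts, gives $\Pr(N|\xi_{k,G}|^2>y)\le4e^{-y/4}$. Therefore

$$E\big[|\xi_{k,G}|^2e^{N|\xi_{k,G}|^2/8}\big]\le C/N.$$

Since $|T_k|\le1$ and $D\ge2$, the inequality of arithmetic and geometric means gives

$$|T_k|\le|T_k|^{2/D}\le D^{-1}\sum_G|\xi_{k,G}|^2.$$

Let $\lambda=ND/8$, which is of order $n$. Independence of the groups gives $E[|T_k|^2e^{\lambda|T_k|}]\le(C/N)^D$.

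Let $Y_k$ be the real part of $n^\eta w_kT_k$. These variables are independent and symmetric, and $|Y_k|\le|T_k|$. Using $\cosh y\le1+y^2e^{|y|}$ and (7), we get

$$E\exp\Big(\pm\lambda\sum_kY_k\Big)\le\exp\big(M\lambda^2(C/N)^D\big)\le2$$

for large $n$. The same holds for the imaginary parts. Hence

$$\Pr(n^\eta|\varphi|>\ln n)\le8e^{-\lambda(\ln n)/2}.$$

The net in (5) has only $e^{O(n\ln\ln n)}$ points. So w.h.p. $|\varphi|\le2n^{-\eta}\ln n$ throughout $\mathbb H^n$.

*Step 4: the residuals are negligible.* At run $k$, the residual is

$$y_k=h_0(x_k)-\varphi(x_k)=-\sum_{k'\ne k}w_{k'}T_{k'}(x_k).$$

Given the signs of run $k$, this is a polynomial of degree $D$ in independent signs, with second moment at most $MN^{-D}$. Bonami's inequality [14, Theorem 9.21] says that such a polynomial satisfies $\|y_k\|_s\le(s-1)^{D/2}\|y_k\|_2$ for $s\ge2$.

Take $s=2\ln M$. By Markov's inequality, $|y_k|\le3s^{D/2}(MN^{-D})^{1/2}$ except with probability at most $M^{-2}$. We have $s^{D/2}=e^{O(\ln n\ln\ln n)}$. So (7) shows that, w.h.p., $\max_k|y_k|\le\exp\{-(\gamma-c)(\ln n)^2/3\}$.

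Proposition 5, applied with $\max(c,1)$ and rescaled, now gives a function $\psi\in o(1)\cdot\mathcal L$ with $\psi(x_k)=y_k$ for all $k$. The function

$$h=\frac{h_0-\varphi-\psi}{1+\sup_{\mathbb H^n}|\varphi|+\sup_{\mathbb H^n}|\psi|}$$

belongs to $\mathcal F$, vanishes on the design, and differs from $h_0$ by $o(1)$ uniformly. So it has the required values at the corners.

*Step 5: failure of (1).* The models $0$ and $h$ agree on the design.

- For $B_0=[-1,0]$, we have $\underline P(0,B_0)=1$ and $\underline P(h,B_\alpha)=o(1)$.
- For $B_0=[\alpha',1]$, we have $\overline P(h,B_0)=1-o(1)$ and $\overline P(0,B_\alpha)=0$.

If $m>1$, set the other outputs equal to 0 and give them the interval $[-1,1]$.

### COROLLARY 4

Apply Theorems 2 and 3 with $\delta_-=\delta_+=\delta$.

### THEOREM 6

Let $d=\lceil2C_1c\rceil+1$, and let $t_l=1+l/d$ for $0\le l\le d$. In the partial fraction expansion of $(x_*-y)^d/\prod_l(y+t_l)$, the coefficient of $1/(y+t_l)$ has absolute value at most $(2+x_*)^dd^d/(l!(d-l)!)$. These bounds add up to at most $Z=(2e(2+x_*))^d$. Each function $1/(\mathrm{av}+t_l)$ belongs to $\mathcal L$. Hence so does

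$$h_0=\frac{(x_*-\mathrm{av})^d}{Z\prod_l(\mathrm{av}+t_l)}.$$

By (6), w.h.p. $|h_0(x_k)|\le n^{-d/2+o(1)}=o(n^{-C_1c})$ for all $k$. By Proposition 5, some $\psi\in o(1)\cdot\mathcal L$ agrees with $h_0$ on the design. Then $h=(h_0-\psi)/2$ belongs to $\mathcal L$ and vanishes on the design.

At the lowest corner of boxes of total mass $1-o(1)$,

$$h\ge\frac{(x_*-\bar a)^d}{2Z(2+\bar a)^{d+1}}-o(1).$$

Since $d=O(c)$, this exceeds $e^{-C_2c}$ for a suitable $C_2$ and large $n$. Step 5 of the proof of Theorem 3 completes the argument.

### THEOREM 7

(a) Take the points $z=\eta\kappa$, where $\kappa$ ranges over the multi-indices with $|\kappa|\le d$ and $\eta>0$ is small. Let $h\in\mathcal F$ vanish at these points. Its Taylor polynomial of degree $d$ is $O(\eta^{d+1})$ there. A polynomial of degree at most $d$ is determined by its values at the points $\kappa$, so the coefficients of this Taylor polynomial are $O(\eta)$. The implied constants depend only on $n$ and $d$.

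For $z\in[-r,r]^n$, apply the identity in Step 5 of Theorem 1 to $F(\lambda)=h(\lambda z/r)$, with $t=r$. It gives $|h(z)|\le r^{d+1}+O(\eta)$. Since $r\le(b-a)/(b+a)$, this is below $\alpha/2$ for small $\eta$. Now take $h$ to be each output of $(f-\tilde f)/2$.

(b) Apply Theorem 1 to $\nu=\mu^n$, with $R=b/a$ and with $t$ such that $2t^{d+1}<\alpha$. For each output, put

$$g(x)=\frac1M\sum_kf(x_k)L_x(x_k).$$

All the polynomials $L_x$ lie in one space of dimension $O(n^d)$. Choose an orthonormal basis of this space, and let $Z$ be the vector of differences between the empirical and the true coefficients of $f$. Since $|f|\le1$, we have $E|Z|^2=O(n^d/M)$. By (2),

$$\sup_{[a,b]^n}|f-g|\le t^{d+1}+Cn^{d/2}|Z|.$$

W.h.p. this is below $\alpha/2$ for every output, which gives the stated inequalities.

### THEOREM 8

Let $2\beta$ be the smallest length of the image of an interval $[a_s,b_s]$ under (3), and let $\eta=\beta^D/8$. Form $D$ disjoint groups of $Q=\lfloor n/D\rfloor$ inputs. Identify a tensor in $(\mathbb R^Q)^{\otimes D}$ with the function of $z$, linear in each group, that has these coefficients.

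Let $\Gamma$ be a standard Gaussian tensor. By (5) and the Gaussian tail bound, w.h.p. $|\Gamma|\le CQ^{(D+1)/2}$ on the polydisc. Let $\Sigma$ be the tensor product of $D$ independent uniform sign vectors, independent of $\Gamma$. Put

$$f_0=\frac{\eta\,\Gamma}{CQ^{(D+1)/2}},\qquad f_1=f_0+\frac{\Sigma}{2Q^D}.$$

W.h.p. both functions belong to $\mathcal F$ and $|f_0|\le\eta$. On any box, each of the $D$ linear factors of $\Sigma/Q^D$ ranges over an interval of length at least $2\beta$. So every box has a point where $|f_1|\ge\beta^D/2-\eta=3\eta$.

For $B_0=[-\eta,\eta]$ and $\alpha<2\eta$, we thus have $\underline P(f_0,B_0)=1$ and $\underline P(f_1,B_\alpha)=0$. Hence the laws of the method's observations in the two cases must be at total variation distance at least $1/3-o(1)$.

Each run reveals one linear functional of the tensor. By Gram–Schmidt, we may suppose that the method adaptively chooses orthonormal directions $v_1,\ldots,v_M$. After rescaling, its observations under $f_0$ are independent standard normal variables. Under $f_1$ with a given $\Sigma$, the conditional mean of observation $k$ is shifted by $\sigma\langle v_k,\Sigma\rangle$, where $\sigma=O(Q^{-(D-1)/2})$.

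By the chain rule, the relative entropy of the first law with respect to the second, for a given $\Sigma$, is $\frac12\sigma^2E_{f_0}\sum_k\langle v_k,\Sigma\rangle^2$. Its mean over $\Sigma$ is $M\sigma^2/2$, since $E\Sigma\Sigma^T=I$. Convexity and Pinsker's inequality now give $M\sigma^2=\Omega(1)$, that is, $M=\Omega(n^{D-1})$.
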